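# A Quadratic Quantum Speedup for Weakly Communicating Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an $\varepsilon$-optimal policy in a weakly communicating average-reward Markov decision process (MDP) takes $\tilde\Theta(SAH/\varepsilon^2)$ calls to a classical simulator. Here $S$ and $A$ are the numbers of states and actions, and $H$ bounds the span of the optimal bias. Quantum speedups are known for discounted MDPs, but they degrade under the reduction from average reward, whose horizon grows like $1/\varepsilon$.

We give a quantum algorithm that makes $\tilde O(S\sqrt{AH}/\varepsilon+S^2A\sqrt{H/\varepsilon})$ calls, and we prove that $\Omega(S\sqrt{AH}/\varepsilon)$ calls are necessary. This determines the quantum query complexity in all four parameters, up to logarithms, whenever $\varepsilon\le 1/(S^2A)$. A second algorithm makes $\tilde O(SA(\sqrt H/\varepsilon+(H/\varepsilon)^{3/4}))$ calls, which is optimal in $S$, $H$ and $\varepsilon$ once $\varepsilon\le1/H$. It combines a binary tree of estimates with differential privacy, and makes fewer calls per state-action pair than it performs rounds of value iteration.

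## 1 Introduction

Many control tasks have no natural horizon or discount factor, and are judged by their long-run reward per step. The standard model is an MDP with $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and unknown transition distributions $P_{sa}$. The gain of a stationary policy $\pi$ is

$$\rho^\pi(s):=\lim_{n\to\infty}\frac1n\,\mathbb E^\pi\Big[\sum_{t<n}r(s_t,a_t)\,\Big|\,s_0=s\Big].$$

A policy is $\varepsilon$-optimal if its gain is within $\varepsilon$ of the optimum from every initial state. We ask how many calls to a simulator, or generative model, are needed to find one.

A simulator given as a program can be run in superposition, which makes estimating a single expectation quadratically cheaper. Planning, however, needs a long adaptive sequence of expectations. For average reward, the length of that sequence itself grows like $1/\varepsilon$, and it has been unclear whether the saving survives.

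### 1.1 Our Main Result

**Definition 1.1 (Bias span).** In a weakly communicating MDP the optimal gain is a constant $\rho^*$, and there is a function $h^*$ such that

$$\rho^*+h^*(s)=\max_a\{r(s,a)+P_{sa}h^*\}\quad\text{for all }s \tag{1}$$

(Puterman, 1994). The bias span is $\mathrm{sp}(h^*)$, where $\mathrm{sp}(f):=\max f-\min f$.

**Definition 1.2 (Quantum generative model; Wang et al., 2021).** A query applies a unitary that is block diagonal in $(s,a)$ and maps

$$|s,a\rangle|0\rangle\mapsto|s,a\rangle\sum_{s'}\sqrt{P_{sa}(s')}\,|s'\rangle|\mathrm{aux}_{s,a,s'}\rangle .$$

Inverse and controlled applications also count as one query. Measuring the result gives a classical sample.

Given $H\ge\max\{1,\mathrm{sp}(h^*)\}$, the classical complexity is $\tilde\Theta(SAH/\varepsilon^2)$ (Wang, Wang and Yang, 2022; Zurek and Chen, 2024). The upper bound solves a discounted MDP with horizon $\Gamma\approx H/\varepsilon$ to accuracy $\varepsilon'\approx H$.

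For discounted MDPs, Wang et al. (2021) gave quantum algorithms with $\tilde O(SA(\Gamma^{3/2}/\varepsilon'+\Gamma^2))$ and $\tilde O(S\sqrt A\,\Gamma^3/\varepsilon')$ queries. After the reduction, neither improves on $\varepsilon^{-2}$. Moreover, their lower bound of $\Omega(S\sqrt A\,\Gamma^{3/2}/\varepsilon')$ shows that no worst-case discounted bound can give a rate better than $\varepsilon^{-3/2}$ by this route.

Ambainis, Doriguello and Lim (2025) obtain a $1/\varepsilon$ rate for average reward when the Bellman operator contracts the span. Weakly communicating MDPs need not have this property. To our knowledge, no rate better than $\varepsilon^{-2}$ was known for the whole class.

We show that a deterministic $\varepsilon$-optimal policy can be found with

$$\tilde O\left(\min\left\{\frac{S\sqrt{AH}}{\varepsilon}+S^2A\sqrt{\frac H\varepsilon},\ \ \frac{SA\sqrt H}{\varepsilon}+SA\Big(\frac H\varepsilon\Big)^{3/4}\right\}\right)$$

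queries, and that $\Omega(S\sqrt{AH}/\varepsilon)$ queries are necessary. For $\varepsilon\le1/(S^2A)$, the complexity is therefore

$$\tilde\Theta\big(S\sqrt{AH}/\varepsilon\big).$$

The speedup is quadratic in each of $A$, $H$ and $1/\varepsilon$, and there is none in $S$. With a bounded number of actions, the same characterization holds for all $\varepsilon\le1/H$, however large $S$ is. In the remaining range we improve on the classical rate but do not match our lower bound.

### 1.2 Overview of Techniques

We work with discounted costs and maintain a lower bound on the optimal cost that satisfies every Bellman inequality. Each phase halves its error. A phase needs one accurate estimate of the reduced costs, at $\tilde O(\sqrt H/\varepsilon)$ queries per pair. It then solves the reduced problem to constant relative accuracy. The second step is the obstacle: value iteration takes about $\Gamma=H/\varepsilon$ rounds, so even one query per pair per round is too many.

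We raise values in small steps for $T=\tilde O(\Gamma)$ rounds, and estimate their increments over the intervals of a binary tree. Only logarithmically many errors affect any round. Every iterate satisfies the Bellman inequalities for all actions, which lets us bound the variance of the increments along the relevant trajectories. An increment spanning $k$ rounds then needs only the accuracy of $\tilde O(k)$ classical samples.

Quantum mean estimation handles all increments of length $k$ with $\tilde O(T/\sqrt k)$ queries, which is cheap near the root. Near the leaves, we store classical samples and reuse them through a differentially private median, at a cost of $\tilde O(\sqrt{kT})$. Privacy keeps the iterates from overfitting the stored samples. The cheaper option costs $\tilde O(T^{3/4})$ at every level.

**Saving a factor of $\sqrt A$.** Reduced costs are nonnegative, so they need only be known up to a factor close to one, plus a small additive error. We keep a lower mark on each cost and raise it geometrically when a cutting-plane method requires it. One quantum search either raises $A$ marks or finds a cut. Both events occur only $\tilde O(S)$ times. This method needs a coarse model of the transitions, which accounts for the term $S^2A\sqrt{H/\varepsilon}$.

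### 1.3 Other Related Work

Total variance arguments for MDPs were developed by Azar, Munos and Kappen (2013), and monotone variance-reduced value iteration by Sidford et al. (2018). Jin et al. (2024) limit the movement in each round. They and Lee, Bravo and Cominetti (2025) estimate successive differences. A model-free algorithm with the optimal classical span dependence appeared recently (arXiv:2612.20059). Doriguello (2026) gives further quantum planning algorithms.

The binary tree comes from continual observation (Dwork et al., 2010; Chan, Shi and Song, 2011), and Asi et al. (2021) applied it to gradient differences. Liu and Talwar (2024) combine a tree with batch sizes proportional to the length of a move, and we choose our effective batch sizes by the same rule. Attias et al. (2023) combine privacy with difference estimators for robust streaming.

Searching for the rare exceptions to a guess is a technique of Kothari (2014) and Lin and Lin (2016). Our lower bound uses the adversary method of Ambainis (2002) on an instance similar to that of Jin and Sidford (2021).

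## 2 Preliminaries

Inequalities between functions hold pointwise. Fix $\Gamma\ge2$ and $\gamma=1-1/\Gamma$. For a function $b$ on state-action pairs, let

$$J_b^\pi(s):=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tb(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J_b:=\min_\pi J_b^\pi .$$

One deterministic policy attains the minimum at all states.

**Definition 2.1 (Drift, variation and feasibility).** For a function $f$ on states, let

$$Df(s,a):=f(s)-\gamma P_{sa}f,\qquad v(f)(s,a):=\gamma\,\mathbb E_{s'\sim P_{sa}}\big(f(s')-f(s)\big)^2 .$$

We call $f$ *$b$-feasible* if $Df\le b$.

The map $b\mapsto J^\pi_b$ is linear and monotone, and telescoping gives $J^\pi_{Df}=f$. Hence every $b$-feasible function is at most $J_b$. The function $J_b$ is itself $b$-feasible, and so is the maximum of two $b$-feasible functions.

We count queries only. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\varepsilon$ and $1/\delta$. We run each randomized subroutine with failure probability $\beta=\delta/\mathrm{poly}(S,A,\Gamma)$ and argue on the event that all of them succeed. An algorithm that exceeds its query bound is stopped.

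### 2.1 Other Techniques

**Theorem 2.2 (Quantum mean estimation; Cornelissen, Hamoudi and Jerbi, 2022).** Let $X\in\mathbb R^d$ be a known function of $s'\sim P_{sa}$, and let $n\ge1$. With $n\cdot\mathrm{polylog}(n,d,1/\beta)$ queries one can output $\hat\mu$ such that $\|\hat\mu-\mathbb EX\|_\infty\le\sqrt{\mathbb E\|X-\mathbb EX\|_2^2}\,/n$ with probability at least $1-\beta$.

**Theorem 2.3 (Private median; Feldman and Steinke, 2017).** Let $\mathcal T\subset\mathbb R$ be finite. There is a mechanism that takes $\ell\sqrt q\cdot\mathrm{polylog}(q,|\mathcal T|,1/\beta)$ independent samples from a distribution $p$, and answers $q$ adaptively chosen $\mathcal T$-valued functions $\phi_j$ of $\ell$ samples. With probability at least $1-\beta$, every answer $y_j$ satisfies $\Pr_{p^\ell}[\phi_j\le y_j]\ge\frac14$ and $\Pr_{p^\ell}[\phi_j\ge y_j]\ge\frac14$.

**Theorem 2.4 (Amplitude amplification; Brassard et al., 2002).** Suppose some outcomes of a quantum procedure are flagged, and let $p_0\in(0,1)$. With $O(p_0^{-1/2}\log(1/\beta))$ coherent calls one can return either nothing or a flagged outcome, with two guarantees.

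1. If the flagged outcomes have probability at least $p_0$, one is returned with probability at least $1-\beta$.
2. A set of flagged outcomes of probability $p'$ is hit with probability $O(p'\log(1/\beta)/p_0)$.

The second guarantee holds because $j$ Grover iterations multiply each flagged amplitude by at most $2j+1$ in absolute value.

**Theorem 2.5 (Grünbaum, 1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

## 3 Average-Reward Planning

**Assumption 3.1.** Equation (1) has a solution with $\mathrm{sp}(h^*)\le H$, where $H\ge1$ is known.

Let $c:=1-r$. All of our variance bounds come from the following lemma.

**Lemma 3.2.** Every $f$ satisfies

$$v(f)\le 2f\,Df-D(f^2). \tag{2}$$

If $b\ge0$ and $f$ is $b$-feasible with values in $[0,K]$, then $J^\pi_{v(f)}\le2KJ^\pi_b$ for every policy $\pi$.

*Proof.* Expanding gives $2fDf-D(f^2)=v(f)+(1-\gamma)f^2$, which proves (2). Under the additional hypotheses, $v(f)\le2Kb-D(f^2)$, and $J^\pi_{D(f^2)}=f^2\ge0$. ∎

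We use the reduction of Wang, Wang and Yang (2022) in the following form.

**Lemma 3.3.** We have $\mathrm{sp}(J_c)\le2H$. If $J_c^\pi\le J_c+9H$, then $\rho^\pi\ge\rho^*-10H/\Gamma$.

### 3.1 Solving with Known Costs

We need two ways of estimating drifts. The first treats one function at a time.

**Lemma 3.4.** Fix a pair $(s,a)$ and an integer $m\ge1$. Given $f$ and $K\ge\mathrm{sp}(f)$, one can compute an interval containing $Df(s,a)$ whose length is at most

$$\frac{\eta\,v(f)(s,a)}K+\frac{11K}{\eta m}\qquad\text{for every }\eta\in(0,1]. \tag{3}$$

This can be done (i) with $\tilde O(\sqrt m)$ queries per function, or (ii) with $\tilde O(m\sqrt q)$ stored classical samples for $q$ adaptively chosen functions.

The second treats all functions at once. From now on, $\kappa:=1/100$.

**Lemma 3.5.** With $\tilde O(S^2A\sqrt\Gamma)$ queries one can compute compact convex sets of distributions $\mathcal P_{sa}\ni P_{sa}$ with the following property. Put

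$$\bar Df(s,a):=\max_{p\in\mathcal P_{sa}}\{f(s)-\gamma\,pf\}\ \ge\ Df(s,a).$$

For every $K>0$ and every $f$ with values in $[0,K]$, there is an $\tilde f$ such that $f-2\kappa K\le\tilde f\le f$ and $\bar D\tilde f\le\max\{Df,0\}$.

**Definition 3.6.** A *coarse solver* takes known costs $b\ge0$ and a number $R$ with $J_b\le R$. It returns a $b$-feasible function $Z\ge\max\{0,J_b-R/4\}$.

For $t\ge1$, let $k_t$ be the largest power of two dividing $t$.

> **Algorithm 1: Tree Value Iteration**
>
> **Input:** $b$ and $R$.
>
> 1. Let $L$ be the least positive integer with $2^L\ge8(2L+3)\Gamma$. Set $T=2^L$, $u=R/T$, $\eta=1/(80L)$, $Z_0=0$ and $d_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - If $t\ge1$, let $k=k_t$ and $\Delta_t=Z_t-Z_{t-k}$. At each pair, apply Lemma 3.4 to $\Delta_t$ with $K=ku$ and $m=11k/\eta$. Use method (i) if $k>\sqrt T$. Otherwise use method (ii), with one stored sample set for each pair and each $k$. Let $d_t$ be $d_{t-k}$ plus the upper endpoints of the intervals.
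>    - Set $Z_{t+1}(s)=Z_t(s)+u$ if $d_t(s,a)+u\le b(s,a)$ for every $a$. Otherwise set $Z_{t+1}(s)=Z_t(s)$.
> 3. **Return** $Z_T$.

**Theorem 3.7.** Algorithm 1 is a coarse solver that uses $\tilde O(SA\Gamma^{3/4})$ queries. Given the sets of Lemma 3.5, there is also a coarse solver that uses no further queries.

The greedy policy of a coarse solution may be poor. We obtain a good policy by solving repeatedly.

**Lemma 3.8.** Given known costs $b\ge0$ with $J_b\le R$, one can find a deterministic policy with $J^\pi_b\le3R$. This takes $\lceil\log_2\Gamma\rceil$ calls to a coarse solver and $\tilde O(SA\sqrt\Gamma)$ further queries.

### 3.2 Main Algorithm

Call $(Y,R)$ *admissible* if $Y\ge0$ is $c$-feasible, $J_c-Y\le R$, and $H\le R\le\Gamma$. Its *reduced costs* $b:=c-DY$ are nonnegative but unknown. They satisfy $J_b^\pi=J_c^\pi-Y$, so $J_b\le R$.

**Lemma 3.9.** For an admissible $(Y,R)$, let $w:=\frac{\kappa}{9\Gamma}(v(Y)+H)$.

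1. With $\tilde O(\Gamma/\sqrt H)$ queries one can compute an interval of length at most $w(s,a)$ that contains $b(s,a)$.
2. Every policy satisfies $J^\pi_w\le\kappa(R+J_b^\pi)$.
3. There is a procedure SEARCH that takes at most $A$ pairs with thresholds $\tau(s,a)$ and uses $\tilde O(\sqrt A\,\Gamma/\sqrt H)$ queries. It either correctly reports that $b\ge\tau$ on all of them, or returns one on which $b\le\tau+w$.

For a mark $\theta\ge0$, write $\theta^+:=(1+\kappa)\theta+\kappa R/\Gamma$.

> **Algorithm 2: Cutting Planes with Lazy Marks**
>
> **Input:** an admissible $(Y,R)$ and the sets of Lemma 3.5.
>
> 1. Set $K=2R$, $\xi=\kappa/(2S)$, $C=[-K,K]^S$, $F=\emptyset$, and $\theta(s,a)=0$ for all pairs.
> 2. Repeat $N=\lceil3S\ln(2\Gamma/\xi)\rceil$ times:
>    - Let $z$ be the centroid of $C$. Call a pair *violated* if $\bar Dz(s,a)>\theta(s,a)$.
>    - While violated pairs exist and none lies in $F$, run SEARCH on $A$ of them (all, if there are fewer) with thresholds $\theta^+$. If it returns a pair, add that pair to $F$. Otherwise replace $\theta$ by $\theta^+$ on the searched pairs.
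>    - If some $(s,a)\in F$ is violated, let $p$ attain $\bar Dz(s,a)$, and intersect $C$ with $\{z':z'(s)-\gamma pz'\le z(s)-\gamma pz\}$. Otherwise *accept* $z$, and intersect $C$ with $\{z':\sum_sz'(s)\ge\sum_sz(s)\}$.
> 3. Let $Z$ be the pointwise maximum of $0$ and all accepted points. On $F$, let $\bar b$ be the upper endpoints from Lemma 3.9(1). Elsewhere let $\bar b=1+\Gamma$.
> 4. **Return** $Z$ and $\bar b$.

**Proposition 3.10 (Refinement).** For an admissible $(Y,R)$, one can compute a $b$-feasible $Z\ge\max\{0,J_b-R/2\}$ and costs $\bar b\ge b$ with $J_{\bar b}\le3R$. This can be done in either of two ways:

- (a) with $\tilde O(SA\Gamma/\sqrt H)$ queries and one call to a coarse solver;
- (b) by Algorithm 2, with $\tilde O(S\sqrt A\,\Gamma/\sqrt H)$ queries.

Refinement and Lemma 3.8 together give the main result.

**Theorem 3.11.** Let $\varepsilon,\delta\in(0,1)$. Under Assumption 3.1, a deterministic $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using either

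$$\text{(a)}\ \ \tilde O\Big(\frac{SA\sqrt H}\varepsilon+SA\Big(\frac H\varepsilon\Big)^{3/4}\Big)\qquad\text{or}\qquad\text{(b)}\ \ \tilde O\Big(\frac{S\sqrt{AH}}\varepsilon+S^2A\sqrt{\frac H\varepsilon}\Big)$$

queries.

*Proof.* Choose $\Gamma=2^jH$ with $10/\varepsilon\le2^j<20/\varepsilon$. The pair $(0,\Gamma)$ is admissible. While $R>H$, apply Proposition 3.10 and replace $(Y,R)$ by $(Y+Z,R/2)$, which is again admissible.

When $R=H$, apply the proposition once more to obtain $\bar b\ge c-DY$ with $J_{\bar b}\le3H$. Lemma 3.8 gives a policy with $J^\pi_{\bar b}\le9H$. Then $J_c^\pi\le Y+J^\pi_{\bar b}\le J_c+9H$, so $\pi$ is $\varepsilon$-optimal by Lemma 3.3.

There are logarithmically many refinements and solver calls, and $\Gamma/\sqrt H=O(\sqrt H/\varepsilon)$. For (a), use Proposition 3.10(a) and Algorithm 1. For (b), apply Lemma 3.5 once, and then use Algorithm 2 and the second solver of Theorem 3.7. ∎

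**Theorem 3.12.** Let $S,A,H\ge2$ and $\varepsilon\le1/180$. Suppose a quantum algorithm returns an $\varepsilon$-optimal stationary policy, possibly randomized, with probability at least $2/3$ on every weakly communicating MDP with bias span at most $H$. Then it makes $\Omega(S\sqrt{AH}/\varepsilon)$ queries in the worst case.

*Remark 3.13.* The first term dominates in (b) when $\varepsilon\le1/(S^2A)$, and in (a) when $\varepsilon\le1/H$. These are the two ranges stated in the introduction.

## 4 Discussion

At high accuracy, weakly communicating MDPs admit a quadratic quantum speedup in the accuracy, the span and the number of actions simultaneously. No mixing or contraction assumption is needed.

Three questions remain. First, is $\tilde O(S\sqrt{AH}/\varepsilon)$ attainable at every accuracy? For bounded $A$, a coarse solver with $\tilde O(S\sqrt\Gamma)$ queries would suffice. Second, can the optimal query bound be achieved in comparable running time? Algorithm 2 uses centroids, and we make no claim about its time. Finally, can one dispense with prior knowledge of $H$?

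## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- A. Ambainis, J. F. Doriguello, D. Lim. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. Preprint, 2025.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- I. Attias, E. Cohen, M. Shechner, U. Stemmer. A framework for adversarial streaming via differential privacy and difference estimators. *ITCS*, 2023.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *TISSEC*, 2011.
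- A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- Y. Jin, A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.
- R. Kothari. An optimal quantum algorithm for the oracle identification problem. *STACS*, 2014.
- J. Lee, M. Bravo, R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. *ICML*, 2025.
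- C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. Preprint, 2024.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
- J. Wang, M. Wang, L. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. Preprint, 2022.
- M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.
- Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

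## A Omitted Proofs through Subsection 3.1

### A.1 Proof of Lemma 3.3

Put $g=1-\rho^*$ and $h=\max h^*-h^*\in[0,H]$. By (1), $g+h(s)=\min_a\{c(s,a)+P_{sa}h\}$. The function $f=\Gamma g+h$ has

$$Df(s,a)=\big(g+h(s)-P_{sa}h\big)+P_{sa}h/\Gamma .$$

Thus $Df\le c+H/\Gamma$ on all pairs, and $Df\ge c$ on the minimizing actions. It follows that $f-H\le J_c\le f$, so $|J_c-\Gamma g|\le H$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of the transition matrix $P_\pi$. Applying it to $J_c^\pi=c_\pi+\gamma P_\pi J_c^\pi$ gives $1-\rho^\pi=P^\infty_\pi J^\pi_c/\Gamma\le g+10H/\Gamma$. ∎

### A.2 Proof of Lemma 3.4

Both methods estimate the mean of a $[-1,1]$-valued variable of standard deviation $\sigma$ to within $\sigma/\sqrt m+1/m$. For (i), use Theorem 2.2.

For (ii), use Theorem 2.3 with $\phi$ equal to the average of $9m$ samples, rounded to a multiple of $1/m$. By Chebyshev's inequality, $\phi$ misses the stated accuracy with probability at most $1/9<1/4$. The answer therefore has that accuracy. The rest of our algorithm sees a stored sample set only through these answers, so it is a valid adaptive analyst.

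Let $X=(f(s')-f(s))/K$ and $x=\mathbb EX^2$. Both $X$ and $X^2$ have variance at most $x$. Let $\hat\mu$ and $\hat x$ be the estimates of their means. Then $|\hat x-x|\le x/2+3/(2m)$, so $\bar x:=2\hat x+3/m$ lies in $[x,3x+6/m]$.

The interval $\hat\mu\pm(\sqrt{\bar x/m}+1/m)$ therefore contains $\mathbb EX$, and its length is at most

$$4\sqrt{x/m}+7/m\ \le\ \eta x+11/(\eta m). \tag{4}$$

Finally, $Df(s,a)=f(s)/\Gamma-\gamma K\,\mathbb EX$ and $v(f)(s,a)=\gamma K^2x$, which gives (3). ∎

### A.3 Proof of Lemma 3.5

Let $m=\lceil11\Gamma/\kappa^2\rceil$ and $\alpha=1/(Sm)$, and fix $p=P_{sa}$.

Suppose we know a positive vector $q\ge p$. The random vector $e_{s'}/\sqrt{q(s')}$ has second moment at most $S$. With $\tilde O(S\sqrt m)$ queries, Theorem 2.2 gives $\hat p$ such that $|\hat p-p|\le\sqrt{\alpha q}$ entrywise. The vector $q'=\max\{\alpha,\hat p+\sqrt{\alpha q}\}$ then satisfies $p\le q'\le p+q/2+2\alpha$.

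Starting from $q\equiv1$, we reach $q\le2p+5\alpha$ after $\lceil\log_2(1/\alpha)\rceil$ updates. Estimate once more, and let $\mathcal P_{sa}$ consist of the distributions within $\sqrt{\alpha q}$ of $\hat p$ entrywise. For $p'\in\mathcal P_{sa}$ and any function $|X|\le1$ with $x=pX^2$, Cauchy–Schwarz gives

$$|(p'-p)X|\le2\sqrt{\alpha S}\,\sqrt{2x+5\alpha S}\le4\sqrt{x/m}+7/m .$$

By (4), $\bar Df-Df$ is bounded by (3) for all $f$ and $K\ge\mathrm{sp}(f)$ simultaneously.

Now let $f$ take values in $[0,K]$. Put $\varphi(y)=(1-2\kappa)y+\kappa y^2/K$ and $\tilde f=\varphi(f)-\kappa K$. On $[0,K]$ we have $0\le\varphi'\le1$ and $0\le y-\varphi(y)\le\kappa K$. Hence $f-2\kappa K\le\tilde f\le f$, $\mathrm{sp}(\tilde f)\le K$ and $v(\tilde f)\le v(f)$. By (2),

$$D\tilde f\le\varphi'(f)\,Df-\kappa v(f)/K-\kappa K/\Gamma .$$

By (3) with $\eta=\kappa$, we also have $\bar D\tilde f\le D\tilde f+\kappa v(f)/K+\kappa K/\Gamma$. Therefore $\bar D\tilde f\le\varphi'(f)Df\le\max\{Df,0\}$. ∎

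### A.4 Proof of Theorem 3.7

**Queries.** There are at most $T/k$ increments of length $k$, and each uses $m=\tilde O(k)$. Per pair, they cost $\tilde O(T/\sqrt k)$ queries if $k>\sqrt T$, and $\tilde O(k\sqrt{T/k})$ otherwise. Both bounds are $\tilde O(T^{3/4})$. There are $L$ values of $k$, and $T=\tilde O(\Gamma)$.

**Feasibility.** Let $\mathcal N(t)=\{j\ge1:j\le t<j+k_j\}$. For $t<T$ this set has at most $L$ elements, and $Z_t=\sum_{j\in\mathcal N(t)}\Delta_j$. Since $0\le\Delta_j\le k_ju$, Lemma 3.4 gives

$$0\le d_t-DZ_t\le Lu+\eta\sum_{j\in\mathcal N(t)}\frac{v(\Delta_j)}{k_ju}. \tag{5}$$

If $s$ is raised in round $t$, then $DZ_{t+1}(s,a)\le d_t(s,a)+u\le b(s,a)$. Otherwise $DZ_{t+1}(s,a)\le DZ_t(s,a)$. As $DZ_0=0\le b$, every $Z_t$ is $b$-feasible.

**A backward trajectory.** Fix the completed run and a state $s_0$. If a state $s$ is not raised in round $t$, choose a *blocking action* $a$, meaning one with $b(s,a)<d_t(s,a)+u$. Add an absorbing state $\dagger$, at which all functions vanish.

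Using fresh randomness, set $X_T=s_0$ and define $X_t$ from $X_{t+1}=s\ne\dagger$ as follows.

- If $s$ was raised in round $t$, the process *waits*, and $X_t=s$.
- Otherwise it *plays* the blocking action $a$. Then $X_t\sim P_{sa}$ with probability $\gamma$, and $X_t=\dagger$ with probability $1-\gamma$.

Let $p_t$ be the probability of waiting in round $t$. Let $\langle\psi\rangle_t$ be the expectation of $\psi$ at the pair played in round $t$, counting zero if none is played. Every $f$ satisfies

$$\langle Df\rangle_t=\mathbb Ef(X_{t+1})-\mathbb Ef(X_t). \tag{6}$$

Taking $f=\Gamma$ on the original states shows that $\sum_t\langle1\rangle_t\le\Gamma$.

Put $y_t=\mathbb EZ_t(X_t)$, $g_t=\langle b-DZ_t\rangle_t\ge0$ and $G=\sum_tg_t$. By (6),

$$y_{t+1}-y_t=up_t+\langle b\rangle_t-g_t. \tag{7}$$

**Variation of one increment.** Fix $j$, and let $k=k_j$ and $I=\{j,\dots,j+k-1\}$. Feasibility of $Z_j$ gives $D\Delta_j\le b-DZ_{j-k}$. The right side is nonnegative by feasibility of $Z_{j-k}$. So (2) yields

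$$v(\Delta_j)\le2ku\,(b-DZ_{j-k})-D(\Delta_j^2).$$

By (6), $-\sum_{t\in I}\langle D(\Delta_j^2)\rangle_t\le(ku)^2$. Moreover, $Z_{j+k}-2ku\le Z_{j-k}\le Z_j$. Hence (6) and (7) give

$$\sum_{t\in I}\langle b-DZ_{j-k}\rangle_t\le\sum_{t\in I}\langle b\rangle_t-(y_{j+k}-y_j)+2ku\le\sum_{t\in I}g_t+2ku .$$

Combining these bounds,

$$\sum_{t\in I}\frac{\langle v(\Delta_j)\rangle_t}{ku}\le\sum_{t\in I}(2g_t+5u). \tag{8}$$

**Accuracy.** At a blocking action, $b-DZ_t<u+d_t-DZ_t$. Apply (5) and (8), and use $uT=R$ and the fact that each round lies in at most $L$ of the windows $I$:

$$G\le(L+1)u\Gamma+\eta L(2G+5R).$$

Since $\eta L=1/80$, this implies $G\le2(L+1)u\Gamma+R/8$.

Summing (7) gives $Z_T(s_0)=u\sum_tp_t+\sum_t\langle b\rangle_t-G$. Applying (6) to $J_b$, which is feasible and at most $R$, gives

$$J_b(s_0)\le\sum_t\langle b\rangle_t+R\Pr[X_0\ne\dagger].$$

A surviving trajectory waits or plays in all $T$ rounds, so $T\Pr[X_0\ne\dagger]\le\sum_tp_t+\Gamma$. Therefore

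$$J_b(s_0)-Z_T(s_0)\le G+u\Gamma\le(2L+3)\Gamma R/T+R/8\le R/4 .$$

**The second solver.** The set $\{z\in[-R,R]^S:\bar Dz\le b\}$ contains $0$, is compact, and is closed under pointwise maximum. It therefore has a largest element, which we return. That element is $b$-feasible. By Lemma 3.5 with $f=J_b$ and $K=R$, it is at least $J_b-2\kappa R$. ∎

### A.5 Proof of Lemma 3.8

Let $b_0=b$ and $R_i=2^{-i}R$. Given $b_i\ge0$ with $J_{b_i}\le R_i$, run the solver to obtain $Z_i$, whose values lie in $[0,R_i]$. Apply Lemma 3.4(i) to $Z_i$ with $K=R_i$ and $m=\lceil1408\Gamma\rceil$. Let $b_{i+1}$ be $b_i$ minus the lower endpoints. Taking $\eta=1/16$,

$$0\le b_i-DZ_i\le b_{i+1}\le b_i-DZ_i+\frac{v(Z_i)}{16R_i}+\frac{R_i}{8\Gamma}.$$

Evaluate the last inequality under an optimal policy for $b_i$. By Lemma 3.2,

$$J_{b_{i+1}}\le R_i/4+R_i/8+R_i/8=R_{i+1}.$$

After $n=\lceil\log_2\Gamma\rceil$ steps, let $\pi(s)$ minimize $b_n(s,\cdot)$. Since $b_n\ge0$, we have $b_n(s,\pi(s))\le J_{b_n}(s)\le R/\Gamma$. Thus $J^\pi_{b_n}\le R$. Finally, $J^\pi_{b_i}\le Z_i+J^\pi_{b_{i+1}}$ for each $i$, so $J^\pi_b\le\sum_iR_i+R\le3R$. ∎

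## B Omitted Proofs of Subsection 3.2

### B.1 Proof of Lemma 3.9

(1) We have $0\le Y\le J_c\le\Gamma$. Apply Lemma 3.4(i) with $K=\Gamma$, $\eta=\kappa/9$ and $m=\lceil891\Gamma^2/(\kappa^2H)\rceil$.

(2) The function $f=J_c-\min J_c$ is $c$-feasible, and its values lie in $[0,2H]$ by Lemma 3.3. The function $J_b=J_c-Y$ is $b$-feasible with values in $[0,R]$. Since $v(Y)\le2v(f)+2v(J_b)$, Lemma 3.2 gives

$$J^\pi_{v(Y)}\le8H\Gamma+4RJ_b^\pi .$$

Using $H\le R\le\Gamma$, we obtain $J^\pi_w\le\frac\kappa9(9H+4J^\pi_b)\le\kappa(R+J_b^\pi)$.

(3) Choose a listed pair uniformly, compute its interval with failure probability $\beta'$, and flag the outcome if the lower endpoint is below $\tau$. If some pair has $b<\tau$, a flag occurs with probability at least $1/(2A)$. A flag on a pair with $b>\tau+w$ has probability at most $\beta'$.

Run this procedure with deferred measurements, and apply Theorem 2.4 with $p_0=1/(2A)$ and $\beta'=\Theta(\beta/(A\log(1/\beta)))$. If nothing is returned, report that $b\ge\tau$. ∎

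### B.2 Proof of Proposition 3.10

**(a)** Compute intervals $[\underline b,\bar b]$ at all pairs by Lemma 3.9(1), and replace negative lower endpoints by zero. Then $J_{\underline b}\le J_b\le R$.

By Lemma 3.9(2), every policy has $J^\pi_{\underline b}\ge(1-\kappa)J^\pi_b-\kappa R$. Hence $J_{\underline b}\ge J_b-2\kappa R$, and the coarse solver on $(\underline b,R)$ returns a suitable $Z$. Evaluating $\bar b\le b+w$ under an optimal policy for $b$ gives $J_{\bar b}\le(1+2\kappa)R$.

**(b) Invariants and queries.** Marks only increase, and they never change after a pair joins $F$. The guarantee of SEARCH gives

$$\theta\le b\ \text{ everywhere},\qquad b\le\theta^++w\ \text{ on }F. \tag{9}$$

A mark is raised only while $\theta<\bar Dz\le4R$. Each mark is therefore raised at most $\Lambda=O(\log\Gamma)$ times. There are three kinds of search.

- A search that returns a pair ends the inner loop. There are at most $N$ of these.
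- A search that raises $A$ marks occurs at most $S\Lambda$ times.
- Any other search raises every violated pair. The violated set only shrinks within an iteration, so this happens at most $\Lambda$ times per iteration.

Thus there are $\tilde O(S)$ searches, and $|F|\le N$. The query bound follows from Lemma 3.9.

**Convergence.** For the final $F$ and $\theta$, let

$$\mathcal K=\{z\in[-K,K]^S:\bar Dz\le\theta\text{ on }F\}.$$

This set is compact, convex and closed under pointwise maximum. It contains all accepted points and the cube $[-K,-\gamma K]^S$. Let $z^\star$ be its largest element.

The set $(1-\xi)z^\star+\xi\mathcal K\subseteq\mathcal K$ has at least a $(\xi/(2\Gamma))^S$ fraction of the initial volume. By Theorem 2.5, the final $C$ has at most a fraction $e^{-N/e}$, which is smaller. So some point of this set was removed.

A cut made at a violated pair removes no point of $\mathcal K$. The responsible cut was therefore made at an accepted point $z$, and

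$$\sum_sz(s)\ge\sum_sz^\star(s)-2\xi KS=\sum_sz^\star(s)-\kappa K .$$

Since $z\le z^\star$, this gives $Z\ge z\ge z^\star-\kappa K$. By (9), all accepted points are $b$-feasible. Hence $Z$ is $b$-feasible, and $Z\le J_b\le R$.

**Accuracy.** Let $f$ be the fixed point of the contraction

$$f(s)=\min\Big\{K,\ \min_{a:(s,a)\in F}\big[\theta(s,a)+\gamma P_{sa}f\big]\Big\},$$

where an empty minimum is $+\infty$. It takes values in $[0,K]$ and satisfies $Df\le\theta$ on $F$. Lemma 3.5 gives $\tilde f\in\mathcal K$, so

$$f\le z^\star+2\kappa K\le Z+6\kappa R<K .$$

At every state, the minimum is therefore attained by a pair in $F$. These pairs form a policy $\pi$ with $J^\pi_\theta=f$. By (9) and Lemma 3.9(2),

$$J_b^\pi\le(1+\kappa)f+\kappa R+\kappa(R+J_b^\pi)\le Z+10\kappa R+\kappa J^\pi_b .$$

As $Z\le R$, this implies $J^\pi_b\le2R$. Substituting back, $J_b\le J_b^\pi\le Z+12\kappa R\le Z+R/2$.

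Finally, $b\le1+\Gamma$, so $\bar b\ge b$ everywhere. On $F$ we have $\bar b\le b+w$, and hence $J_{\bar b}\le J_b^\pi+J_w^\pi\le3R$. ∎

### B.3 Proof of Theorem 3.12

**Instances.** Put $n=S-1$, $p=1/H$ and $\lambda=90\varepsilon\le1/2$. For $x\in[A]^n$, define an MDP as follows.

- State $0$ has reward $0$. Under every action, it moves with probability $p$ to a uniform state in $[n]$, and otherwise stays.
- State $i\in[n]$ has reward $1$. It moves to $0$ with probability $(1-\lambda)p$ under action $x_i$, and with probability $p$ under every other action. Otherwise it stays.

Every stationary policy induces an irreducible chain. Equation (1) holds with $\rho^*=1/(2-\lambda)$, $h^*(0)=0$ and $h^*(i)=\rho^*/p\le H$.

For a policy $\pi$, let $q_i=\pi(x_i\mid i)$, and let $\bar q$ be the average of the $q_i$. A renewal argument gives $\rho^\pi=z/(1+z)$, where

$$z=\frac1n\sum_i\frac1{1-\lambda q_i}\in[1,2].$$

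Hence $\rho^*-\rho^\pi\ge\lambda(1-\bar q)/9$, and an $\varepsilon$-optimal policy has $\bar q\ge0.9$. Draw a guess $\hat x_i\sim\pi(\cdot\mid i)$ from the returned policy. It equals $x_i$ with probability at least $0.6$, on average over $i$.

**Oracles.** On block $(i,a)$, the oracle applies a fixed permutation that prepares $|i\rangle$. It then rotates towards $|0\rangle$ by the angle $\arcsin\sqrt{p'}$, where $p'$ is the probability of leaving.

On $[p/2,p]$, the derivative of this angle is at most $1/\sqrt p$. The two possible blocks therefore differ by at most $\zeta:=\lambda\sqrt p$ in operator norm. The same holds for inverse and controlled queries.

**Progress.** Defer all measurements, and let $\psi_x$ be the algorithm's state on input $x$. Take $x$ uniform, and obtain $y^i$ from $x$ by resampling coordinate $i$ independently. Let

$$\Phi=\sum_i\mathbb E\|\psi_x-\psi_{y^i}\|^2,$$

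which is initially zero and changes only at queries. Let $\Pi_{i,a}$ project onto block $(i,a)$.

The oracles for $x$ and $y^i$ differ only on blocks $(i,x_i)$ and $(i,y^i_i)$. By the symmetry between $x$ and $y^i$, one query increases $\Phi$ by at most

$$4\zeta\sum_i\mathbb E\big[\|\Pi_{i,x_i}\psi_x\|\,\|\Pi_{i,x_i}\psi_{y^i}\|\big].$$

We have $\sum_i\mathbb E\|\Pi_{i,x_i}\psi_x\|^2\le1$. Since $y^i$ is uniform and independent of $x_i$, we also have $\sum_i\mathbb E\|\Pi_{i,x_i}\psi_{y^i}\|^2\le1/A$. By Cauchy–Schwarz, the increase is at most $4\zeta/\sqrt A$.

When the algorithm is run on $y^i$, its guess equals $x_i$ with probability $1/A\le0.5$. The total variation distance between the two output distributions is at most $\|\psi_x-\psi_{y^i}\|$. At the end, these norms therefore average at least $0.1$, so $\Phi\ge n/100$. The number of queries is at least

$$\frac{n\sqrt A}{400\,\zeta}=\frac{(S-1)\sqrt{AH}}{36000\,\varepsilon}.\qquad∎$$
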